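# Uniform Compressive Phase Retrieval under Bounded Noise in Time Nearly Linear in the Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an approximately $t$-sparse vector in $\mathbb R^n$ or $\mathbb C^n$ from intensities corrupted by arbitrary bounded noise. We construct one sensing matrix with $O(t\log^2 n\,(\log\log t)^2)$ rows that works for every signal and every noise vector, together with a randomized decoder that runs in time $t\,\mathrm{polylog}(n)\log(1/\epsilon)$. The error obeys the $\ell_2/\ell_1$ bound of compressive sensing, and its noise term is within a factor $O(\log\log t)$ of the rate given by convex programming. To our knowledge the running time is new even for linear measurements, where the best published bound for this guarantee has been $t^2\,\mathrm{polylog}(n)$ since 2007. In the linear case we also give a deterministic decoder with time $t^{3/2}\,\mathrm{polylog}(n)$.

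## Introduction

Compressive phase retrieval asks for a sparse vector $x$, up to a global phase, from a few noisy values $|(Ax)_i|^2$. Zhang, You, Lin, and Xu (2017) ask for a method that is fast, tolerates unstructured bounded noise, and uses nearly the minimum number of measurements. They factor the sensing matrix as $A=W\Psi$, recover $\Psi x$, and then solve a sparse linear problem, in total time $\tilde O(tn)$. Here $\tilde O$ hides logarithmic factors.

Both the data and the answer have size $\tilde O(t)$, so the natural target is time $\tilde O(t)$. Since a sensing device is built once and reused, the same matrix should also work for all signals. We call such a guarantee *uniform*. This paper meets both requirements.

### Related Work

The factorization $A=W\Psi$ is due to Bahmani and Romberg (2015) and Iwen, Viswanathan, and Wang (2017). Their methods are uniform and robust with $O(t\log(n/t))$ measurements, at a cost polynomial in $n$. Decoders with time $\tilde O(t)$ are known for a signal fixed before the matrix is drawn (Iwen, Viswanathan, and Wang 2015; Pedarsani et al. 2017; Li and Nakos 2017). The uniform result of Li and Nakos requires nonnegative signals and takes time $\mathrm{poly}(t,\log n)$.

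The main obstacle is already present for linear measurements. Fast uniform decoders are known for the weaker $\ell_1/\ell_1$ guarantee (Gilbert et al. 2017). For the $\ell_2/\ell_1$ guarantee of basis pursuit, the fastest one we know is HHS pursuit, with time $\tilde O(t^2)$ (Gilbert et al. 2007).

We borrow several ideas:

- Signed hashing with medians is from Charikar, Chen, and Farach-Colton (2002).
- Trading buckets for repetitions at several scales is from HHS pursuit.
- Coded buckets and peeling are from Gilbert et al. (2012).
- Iwen (2010) subsampled a deterministic design with $\tilde O(t^2)$ rows to obtain a fast randomized algorithm.
- Our matrix $W$ combines polarization (Alexeev et al. 2014) with the transform of Ailon and Chazelle (2009). Relative phases become linear equations, much as in Jacques and Feuillen (2021).

### Our Contributions

- We give a uniform, noise-tolerant phase retrieval scheme whose sample size and running time are both optimal up to logarithmic factors (Theorem 1).
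- We break the quadratic time bound for uniform $\ell_2/\ell_1$ compressive sensing (Theorem 2).

Two ideas are responsible. First, about $R$ hash tables with about $t/R$ buckets each leave only about $t/R^2$ badly estimated coordinates, for *every* signal. Hence $O(\log\log t)$ scales suffice. Second, the decoder reads and updates only a logarithmic random sample of the tables at each scale.

Table 1: Comparison of recovery schemes.

| Method | Data | Uniform | Error norm | Samples | Time |
|---|---|---|---|---|---|
| Zhang et al. 2017 | phaseless | no | $\ell_2$ | $\tilde O(t)$ | $\tilde O(tn)$ |
| Bahmani and Romberg 2015 | phaseless | yes | $\ell_2$ | $\tilde O(t)$ | $\mathrm{poly}(n)$ |
| Li and Nakos 2017 | phaseless | no | $\ell_2$ | $\tilde O(t)$ | $\tilde O(t)$ |
| Gilbert et al. 2017 | linear | yes | $\ell_1$ | $\tilde O(t)$ | $\tilde O(t^{1+\beta})$ |
| Gilbert et al. 2007 | linear | yes | $\ell_2$ | $\tilde O(t)$ | $\tilde O(t^2)$ |
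| **This paper** | **either** | **yes** | $\ell_2$ | $\tilde O(t)$ | $\tilde O(t)$ |

## Preliminaries

**Problem Description:** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $n\ge2$, $1\le t\le n$, and $\ell=\log_2\log_2(4t)$. Write $\sigma_t(x)$ for the $\ell_1$ norm of $x$ after its $t$ largest entries are deleted, and put $\mathrm{dist}(u,v)=\min_{|\alpha|=1}\|u-\alpha v\|_2$. The letters $C,c$ denote positive absolute constants. We count arithmetic operations, including square roots, with random access to the data and to a stored description of the matrix.

**Noise Model:** We observe $y=|Ax|^2+\nu\in\mathbb R^m$ with $\|\nu\|_2\le\eta$. Both $x$ and $\nu$ may depend on $A$. The decoder does not know $\eta$. We write $\bar\eta=\eta/\sqrt m$.

**Sampling Model:** We take $A=W\Psi$, with $\Psi\in\mathbb R^{d\times n}$ and $W\in\mathbb F^{m\times d}$ defined as follows.

*Tables.* Fix a binary code $\phi:[n]\to\{\pm b^{-1/2}\}^b$ with $b=O(\log n)$ that can be encoded, and decoded from $\kappa b$ errors, in time $\mathrm{poly}(b)$. Here $\kappa>0$ is an absolute constant (Justesen 1972). A *table* with $S$ buckets is given by maps $h:[n]\to[S]$ and $\xi:[n]\to\{\pm1\}$. It stores
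$$(Tx)_\beta=\sum_{i:\,h(i)=\beta}\xi(i)\,x_i\,\phi(i)\in\mathbb R^b,\qquad\beta\in[S].$$

*Levels.* Let $C_0,C_1$ be large constants. Let $k$ be the least power of $4$ exceeding $2t$, and let $R_0$ be the least power of $2$ that is at least $C_1\sqrt\ell$. Put
$$\Lambda=\lceil C_0\log n\rceil,\qquad K=R_0^2k,\qquad R_j=\min\{2^{\lfloor1.5\log_2R_{j-1}\rfloor},\sqrt K\}.$$
Let $L$ be the first index with $R_L=\sqrt K$. Level $j\in[L]$ consists of $D_j=\Lambda R_j$ independent tables $T_{j,r}$, each with $S_j=K/R_j$ buckets. In each table the pairs $(h(i),\xi(i))$ are uniform and $2K$-wise independent. They are generated by a random polynomial of degree less than $2K$ over a binary field.

The matrix $\Psi$ stacks all the $T_{j,r}/\sqrt{LD_j}$. It has unit columns and $d=LK\Lambda b$ rows.

We also set $s_j=K/R_{j-1}^2$ and $p_j=2^{j+1}s_j$, so that $s_1>2t$ and $s_{L+1}=1$. For $j\le L$ we have $R_{j-1}\ge R_0^{1.4^{j-1}}$ and $p_j/S_j\le2^{j+1}R_{j-1}^{-1/2}$. For large $C_1$ it follows that
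$$K=\Theta(t\ell),\qquad L=O(\ell),\qquad p_j\le Ct\,4^{-j},\qquad\frac{p_j}{S_j}\log_2^2R_j\le2^{-j-11}.\tag{1}$$

*Blocks.* Lemma 6 below provides matrices $G_1,\dots,G_{m_0}\in\mathbb F^{2\times d}$ with $m_0=O(d)$, and two constants $c_2,C_2$. A block with rows $g,g'$ contributes the rows $g$, $g'$ and $g+g'$ to $W$, and also $g+\mathrm ig'$ if $\mathbb F=\mathbb C$. By polarization, the intensities of block $a$ determine the $2\times2$ matrix $(G_az)(G_az)^*$ through a fixed linear map. We write $\|z\|_G^2=m_0^{-1}\sum_a\|G_az\|_2^2$.

## Main Results

### Recovery Algorithm

**Phase Step:** Each block reveals the line through $G_az$, where $z=\Psi x$, and so gives one homogeneous linear equation for $z$. In the spirit of the refinement step of Zhang et al. (2017), we keep only the blocks with a large response. We solve their equations in the least-squares sense.

**Sparse Recovery:** We pass through the levels once. Before level $j$, the residual is small except on fewer than $s_j$ coordinates. Level $j$ replaces this exceptional set by one of size less than $s_{j+1}$. After level $L$ it is empty.

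**Algorithm 1.** Input: $y$, an accuracy $\epsilon$, and a failure probability $\delta$.

*Phase step.*

1. Apply the polarization map to $y$ to obtain Hermitian $2\times2$ matrices $\hat X_a$. Put $\theta=m_0^{-1}\sum_a\operatorname{tr}\hat X_a$. If $\theta\le0$, output $0$.
2. Let $\Omega=\{a:\lambda_{\max}(\hat X_a)\ge c_2^2\theta/(4C_2)\}$. Let $o_a$ be a unit vector orthogonal to a top eigenvector of $\hat X_a$. Define the operator $Q=m_0^{-1}\sum_{a\in\Omega}G_a^*o_ao_a^*G_a$.
3. Run $O(\log(n/(\epsilon\delta)))$ power iterations on $2C_2I-Q$ from a Gaussian start, obtaining a unit vector $v$. Put $\hat z=\sqrt\theta\,v/\|v\|_G$.

*Sparse recovery*, applied separately to the real and imaginary parts of $\hat z$. Set $\hat x=0$. For $j=1,\dots,L$:

4. Sample $q=\lceil18\ln(4nL/\delta)\rceil$ tables of level $j$ with replacement. For each sampled $r$, compute $f_r=\sqrt{LD_j}\,\hat z_{j,r}-T_{j,r}\hat x$, where $\hat z_{j,r}$ is the corresponding part of $\hat z$.
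5. Decode $\operatorname{sign}(f_{r,\beta})$ and $-\operatorname{sign}(f_{r,\beta})$ in every bucket of every sampled table. The resulting indices are the *candidates*.
6. For each candidate $i$, let $g_i$ be the median of $\xi_r(i)\langle\phi(i),f_{r,h_r(i)}\rangle$ over the sample. All other entries of $g$ are zero.
7. Let $J$ index the $p_j$ nonzero entries of $g$ of largest magnitude, or all of them if there are fewer. Replace $\hat x$ by $\hat x+g_J$.

Output: $\hat x$, as a list of its nonzero entries.

**Time Complexity:** By Lemma 6, one multiplication by $Q$ costs $O(d\log^5d)$. By (1), $\hat x$ always has $O(t)$ nonzero entries. Computing hash values by fast multipoint evaluation, level $j$ costs $q(K+qS_j)\,\mathrm{polylog}(n)$. The total is $t\,\mathrm{polylog}(n/\delta)\log(2/\epsilon)$.

Sparse recovery becomes deterministic if Step 4 uses all tables. Then $q=D_j\le\Lambda\sqrt K$ and $qS_j=\Lambda K$, so the cost is $t^{3/2}\mathrm{polylog}(n)$. The description of $A$ also has size $t^{3/2}\mathrm{polylog}(n)$.

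### Recovery Guarantee

**Theorem 1.** *There is a matrix $A\in\mathbb F^{m\times n}$, with $m=O(t\ell^2\log^2n)$ and columns of norm at most $C\sqrt m$, that has the following property. For every $x\in\mathbb F^n$, every $\nu$ with $\|\nu\|_2\le\eta$, and all $\epsilon,\delta\in(0,1)$, Algorithm 1 runs in time $t\,\mathrm{polylog}(n/\delta)\log(2/\epsilon)$. With probability at least $1-\delta$ over its own random choices, it returns an $O(t)$-sparse $\hat x$ with*
$$\mathrm{dist}(\hat x,x)\le C\frac{\sigma_t(x)}{\sqrt t}+C\min\Big\{\frac{\ell\bar\eta}{\|x\|_2},\sqrt{\ell\bar\eta}\Big\}+\epsilon\|x\|_2.$$

**Theorem 2.** *There is a matrix $\Psi\in\mathbb R^{d\times n}$, with $d=O(t\ell^2\log^2n)$ and unit columns, that has the following property. For all $x$ and $e$, sparse recovery applied to $\Psi x+e$ runs in time $t\,\mathrm{polylog}(n/\delta)$. With probability at least $1-\delta/2$ over its own random choices,*
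$$\|\hat x-x\|_2\le C\frac{\sigma_t(x)}{\sqrt t}+C\sqrt\ell\,\|e\|_2.\tag{2}$$
*The deterministic version always satisfies (2) and runs in time $t^{3/2}\mathrm{polylog}(n)$.*

The column normalization in Theorem 1 is that of a Gaussian matrix. For sparse unit vectors, the noise term is $O(\ell)$ times the rate $\eta/\sqrt m$ of Bahmani and Romberg (2015). We compare with that rate because the bound $\sqrt\eta/m$ stated by Zhang et al. cannot hold for all $\eta$: in their model, noise of norm $O(\sqrt m)$ can make two well-separated signals produce the same data.

### Proofs

We first consider one level and drop the index $j$. Thus $D=\Lambda R$, $K=RS$, and $Tx=(T_rx)_{r\in[D]}$. For $w\in[0,\infty)^n$, let $w_{r,\beta}$ be the largest $w_i$ with $h_r(i)=\beta$, or $0$ if the bucket is empty. On arrays $f=(f_{r,\beta})$ define the seminorm
$$\|f\|_w=\frac1D\sum_{r,\beta}w_{r,\beta}\|f_{r,\beta}\|_2.$$

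We use Bernstein's inequality for norms (Yurinskii 1976). Let $Y_i$ be independent random vectors in a finite-dimensional seminormed space, with $\|Y_i\|\le B_0$ and $\sum_i\mathbb E\|Y_i\|^2\le V_0$. Then, with probability at least $1-e^{-\tau}$,
$$\Big\|\sum_iY_i\Big\|\le\mathbb E\Big\|\sum_iY_i\Big\|+C\big(\sqrt{V_0\tau}+B_0\tau\big).\tag{3}$$

**Lemma 3 (Random Tables).** *If $C_0$ is large enough, then with probability at least $1-1/n$ every level has the following properties.*

*(a) For all nonempty $I\subseteq H\subseteq[n]$ with $|H|\le\min\{R|I|,S/200\}$, at most $D|I|/10$ pairs $(r,i)\in[D]\times I$ satisfy $h_r(i)\in h_r(H\setminus\{i\})$.*

*(b) Let $1\le M\le K$ be an integer. If $w\ge0$ and $v\in\{0,\pm1\}^n$ have disjoint supports, each of size at most $M$, then*
$$\|Tv\|_w\le C\Big(\|w\|_1\sqrt{\frac MS}+\frac{M\|w\|_2}{\sqrt K}+\frac{M\|w\|_\infty}R\Big).$$

*Proof.* (a) Fix $I$ and $H$, and put $s=|I|$. In each table reveal the buckets of $H\setminus I$, and then those of $I$ one at a time. Each of the latter steps hits an occupied bucket with conditional probability at most $1/200$. The number of pairs in (a) is at most twice the number of hits. The probability of at least $Ds/20$ hits is at most $(e/10)^{Ds/20}\le e^{-\Lambda Rs/20}$. There are at most $(n+1)^{2Rs}$ choices of $(I,H)$ for each $s$, so a union bound applies.

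(b) Scale $w$ so that $\|w\|_\infty=1$, and round its entries up to multiples of $1/n$. This does not decrease the left side, and it at most doubles each norm of $w$. There remain at most $(n^2+1)^M(2n+1)^M$ pairs $(w,v)$.

Fix one pair and condition on the buckets of $\operatorname{supp}w$. The array $Tv$ is a sum of at most $DM$ independent terms, one for each table $r$ and each $i\in\operatorname{supp}v$. Such a term has seminorm $w_{r,h_r(i)}/D$. Since $\sum_\beta w_{r,\beta}^2\le\|w\|_2^2$, we may take
$$B_0=\|w\|_\infty/D,\qquad V_0=M\|w\|_2^2/(DS).$$
The random signs give $\mathbb E\|(T_rv)_\beta\|_2^2\le M/S$, and hence $\mathbb E\|Tv\|_w\le\|w\|_1\sqrt{M/S}$. Inequality (3) with $\tau=\Lambda M$ now gives the stated bound, except with probability $e^{-\Lambda M}$. Take a union bound over $(w,v)$, over $M$, and over the levels. ∎

From now on the tables are fixed and satisfy Lemma 3. Let $x\in\mathbb R^n$, and let $f=Tx+e$ for an arbitrary array $e$. The *disturbance* of coordinate $i$ in table $r$ is
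$$Z_{r,i}=\|f_{r,h_r(i)}-\xi_r(i)x_i\phi(i)\|_2.$$
Let $\zeta_i$ be the $\lceil D/3\rceil$-th largest of $Z_{1,i},\dots,Z_{D,i}$. The next lemma is the main estimate.

**Lemma 4 (Few Exceptions).** *Let $P=S/2^{10}$, and let $H,I\subseteq[n]$ have size at most $P$. Put $\mu=\|x_{H^c}\|_2$ and $\sigma=\|x_{H^c}\|_1$. There is a set $B\subseteq I$ with $|B|<K/R^2$ such that*
$$\|\zeta_{I\setminus B}\|_2\le C\Theta,\qquad\Theta=\sqrt{\frac{|I|}S}\,\mu\log_2R+\frac\sigma{\sqrt K}+\frac{\|e\|_2}{\sqrt D}.$$

*Proof.* Let $x_1^*\ge x_2^*\ge\cdots$ be the magnitudes of the entries of $x$ outside $H$, padded with zeros. Let $H'$ be the union of $H$, $I$, and the positions of the $P$ largest of these entries. Then $|H'|\le3P\le S/200$. Let $x'$ be $x$ with its entries in $H'$ set to zero, and put $u=\lceil3P/R\rceil$.

*Collisions with $H'$.* Call $i\in I$ *crowded* if it shares its bucket with another element of $H'$ in more than $D/10$ tables. A set of $u$ crowded indices would contradict Lemma 3(a), because $|H'|\le Ru$. So at most $u-1$ indices are crowded. Let $I'$ consist of the other indices of $I$.

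Each $i\in I'$ has at least $D/3-D/10\ge D/5$ tables in which $Z_{r,i}\ge\zeta_i$ and $i$ is the only element of $H'$ in its bucket. In such a table, $Z_{r,i}=\|(Tx'+e)_{r,h_r(i)}\|_2$. Distinct pairs $(r,i)$ of this kind use distinct buckets. Therefore, for every $w\ge0$ supported on $I'$,
$$\tfrac15\langle w,\zeta\rangle\le\|Tx'+e\|_w\le\|Tx'\|_w+\|w\|_2\|e\|_2/\sqrt D,\tag{4}$$
where the last step uses the Cauchy–Schwarz inequality.

*The remaining entries.* Let $\mathcal V_M$ be the convex hull of the vectors in $\{0,\pm1\}^n$ that vanish on $I$ and have at most $M$ nonzero entries. It consists of all $v$ vanishing on $I$ with $\|v\|_\infty\le1$ and $\|v\|_1\le M$. By convexity, the bound of Lemma 3(b) holds on $\mathcal V_M$ for $P\le M\le K$.

For $M=P,2P,\dots,K/2$, the part of $x'$ with ranks in $(M,2M]$ lies in $x_M^*\mathcal V_M$. The part with ranks above $K$ lies in $(\sigma/K)\mathcal V_K$. There are $10+\log_2R$ such values of $M$. They satisfy $x_M^*\sqrt M\le\mu$ and $\sum_MMx_M^*\le2\sigma$. Summing over the parts gives
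$$\|Tx'\|_w\le C\frac{\|w\|_1}{\sqrt S}\Big(\mu\log_2R+\frac\sigma{\sqrt K}\Big)+C\sigma\Big(\frac{\|w\|_2}{\sqrt K}+\frac{\|w\|_\infty}R\Big).$$
Since $\|w\|_1\le\sqrt{|I|}\,\|w\|_2$ and $|I|\le S$, inequality (4) yields
$$\langle w,\zeta\rangle\le C\Theta\|w\|_2+C\sigma\|w\|_\infty/R.\tag{5}$$

*Choice of weights.* Let $B$ consist of the crowded indices and the $u-1$ indices of $I'$ with the largest $\zeta_i$. If $|I'|<u$, take $B=I$. In both cases $|B|\le2(u-1)<6P/R<K/R^2$, and in the second case we are done.

Otherwise let $\zeta^*$ be the $u$-th largest value of $\zeta$ on $I'$, and take $w_i=\min\{\zeta_i,\zeta^*\}$ on $I'$. Then $\langle w,\zeta\rangle\ge\|w\|_2^2$ and $\|w\|_\infty\le\|w\|_2/\sqrt u$. As $R^2u\ge3K/2^{10}$, inequality (5) gives $\|w\|_2\le C\Theta$. Finally, $w=\zeta$ on $I\setminus B$. ∎

The numbers $\zeta_i$ are defined using all the tables, but a small sample achieves the same accuracy.

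**Lemma 5 (Sampling).** *For fixed $x$ and $e$, run Steps 4–6 on the array $f=Tx+e$. With probability at least $1-\delta/(4L)$, we have $|g_i-x_i|\le\zeta_i/\sqrt\kappa$ for all $i\in[n]$.*

*Proof.* For each $i$, more than two thirds of the tables have $Z_{r,i}\le\zeta_i$. By Hoeffding's inequality, more than half of the sampled tables do so, for every $i$, except with probability $ne^{-q/18}\le\delta/(4L)$. On this event every candidate satisfies $|g_i-x_i|\le\zeta_i$.

Suppose that $|x_i|>\zeta_i/\sqrt\kappa$, and take a sampled table with $Z_{r,i}\le\zeta_i$. Each position where the signs of $f_{r,h_r(i)}$ and $\xi_r(i)x_i\phi(i)$ differ contributes at least $x_i^2/b$ to $Z_{r,i}^2$. So there are at most $\kappa b$ such positions, and $i$ is a candidate. Every other index therefore has $|g_i-x_i|=|x_i|\le\zeta_i/\sqrt\kappa$. ∎

*Proof of Theorem 2.* It suffices to treat real $x$ and $e$ with failure probability $\delta/4$. Let $x^{(j)}=x-\hat x$ be the residual before level $j$. Step 4 samples from the array
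$$\big(T_{j,r}x^{(j)}\big)_r+\sqrt{LD_j}\,e^{(j)},$$
where $e^{(j)}$ is the part of $e$ in level $j$. The sample is independent of $x^{(j)}$. So, with probability at least $1-\delta/4$, the conclusion of Lemma 5 holds at all levels. We assume this.

We construct sets $H_j$ with $|H_j|<s_j$. Let $\mu_j$ and $\lambda_j$ be the $\ell_2$ and $\ell_1$ norms of $x^{(j)}$ outside $H_j$, and put
$$\Phi_j=\mu_j^2+\lambda_j^2/t.$$
Let $H_1$ index the $2t$ largest entries of $x$. Every other entry has magnitude at most $\sigma_t(x)/t$, so $\Phi_1\le2\sigma_t(x)^2/t$.

Given $H_j$, let $I=H_j\cup J$, with $J$ from Step 7. By (1), $|I|\le2p_j\le S_j/2^{10}$. Lemma 4 holds for all vectors and all sets of this size, so it applies to $x^{(j)}$, $H_j$ and $I$. Let $H_{j+1}$ be the set $B$ that it provides. Then $|H_{j+1}|<s_{j+1}$. Put $E=\|(g-x^{(j)})_{I\setminus B}\|_2$. Lemmas 4 and 5 and (1) give
$$E^2\le C\big(2^{-j}\mu_j^2+\lambda_j^2/K+L\|e^{(j)}\|_2^2\big).$$

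Let $\gamma=\max_{i\notin J}|g_i|$. If $\gamma>0$, then $|J|=p_j$, and $J'=J\setminus(H_j\cup B)$ has at least $p_j-2s_j\ge p_j/2$ elements. In that case
$$\gamma\sqrt{p_j/2}\le\|g_{J'}\|_2\le\mu_j+E.$$
Now $x^{(j+1)}=(x^{(j)}-g)+g_{J^c}$ and $|I\setminus J|<s_j$. Hence
$$\omega:=\|x^{(j+1)}_{I\setminus B}\|_2\le E+\gamma\sqrt{s_j}\le2E+2^{-j/2}\mu_j.$$
Since $K=\Theta(t\ell)$, it follows that
$$\omega^2\le C(2^{-j}+\ell^{-1})\Phi_j+CL\|e^{(j)}\|_2^2.$$

The residual is unchanged outside $I$, and $I\supseteq H_j$. Therefore
$$\mu_{j+1}^2\le\mu_j^2+\omega^2,\qquad\frac{\lambda_{j+1}}{\sqrt t}\le\frac{\lambda_j+\sqrt{2p_j}\,\omega}{\sqrt t}\le\frac{\lambda_j}{\sqrt t}+C2^{-j}\omega.$$
Squaring the second inequality gives $\lambda_{j+1}^2/t\le(1+C2^{-j})\lambda_j^2/t+C\omega^2$. Altogether,
$$\Phi_{j+1}\le\big(1+C2^{-j}+C/\ell\big)\Phi_j+CL\|e^{(j)}\|_2^2.$$
As $L=O(\ell)$, the product of these factors is bounded. Thus $\Phi_{L+1}\le C\Phi_1+C\ell\|e\|_2^2$. Since $s_{L+1}=1$, the set $H_{L+1}$ is empty, and so $\|x-\hat x\|_2^2\le\Phi_{L+1}$. This proves (2).

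In the deterministic version, the majority property used in Lemma 5 always holds, and the same argument applies. ∎

We turn to the phase step. By increasing $C_1$, we may assume that $d$ exceeds any given constant.

**Lemma 6 (Fast Blocks).** *There are $G_1,\dots,G_{m_0}\in\mathbb F^{2\times d}$, with $m_0=O(d)$, such that:*

*(i) $\|z\|_G^2\le C_2\|z\|_2^2$ for all $z$.*

*(ii) For every two-dimensional subspace of $\mathbb F^d$, at least $m_0/8$ blocks satisfy $\|G_av\|_2\ge c_2\|v\|_2$ for all $v$ in that subspace.*

*(iii) The stacked matrix and its adjoint can be applied in time $O(d\log^5d)$.*

*Proof.* Let $N\in[4d,8d)$ be a power of two, and put $s=N/\log^5N$. By Rudelson and Vershynin (2008), some $N/4$ rows of the orthogonal Hadamard matrix, multiplied by $2$, have restricted isometry constant at most $1/2$ at order $s$. Transposing $d$ of these rows gives an isometry $U\in\mathbb R^{N\times d}$. Every submatrix formed by at most $s$ rows of $U$ has squared operator norm at most $1/2$.

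Put $\rho=128/s$ and $m_0=C_3N$, where the integer $C_3$ is chosen last. Let
$$G_a=\rho^{-1/2}\,\Gamma_a\Pi_aU.$$
Here $\Gamma_a\in\mathbb F^{2\times N}$ is standard Gaussian, $\Pi_a$ is diagonal with Bernoulli$(\rho)$ entries, and all entries are independent.

By Chernoff's bound, with probability $1-o(1)$ the stack of the $\Gamma_a\Pi_a$ has at most $2\rho N$ nonzero entries in each row and at most $4\rho m_0$ in each column. Together with the fast Hadamard transform, this gives (iii).

A matrix with $N$ columns, whose nonzero entries are independent standard Gaussians, at most $\Delta$ per row and column, has expected norm at most $C(\sqrt\Delta+\sqrt{\log N})$ (Bandeira and van Handel 2016). So (i) and (iii) hold with probability at least $1/2$, with $C_2$ independent of $C_3$.

For (ii), fix an isometry $V\in\mathbb F^{d\times2}$, and let $u_i$ be the rows of $UV$. At most $s$ of them have $\|u_i\|_2^2>2/s$. The other rows, which we call light, satisfy $\sum u_i^*u_i\succeq I/2$. The random matrix $\rho^{-1}\sum_{\rm light}(\Pi_a)_{ii}u_i^*u_i$ has this sum as its mean. Its mean squared Frobenius deviation is at most
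$$\rho^{-1}\sum_{\rm light}\|u_i\|_2^4\le\frac4{\rho s}=\frac1{32}.$$
It is therefore at least $I/4$ with probability at least $1/2$. On that event, the two rows of $G_aV$ are independent Gaussian vectors with covariance at least $I/4$. So for a small constant $c_2$, the least singular value of $G_aV$ is at least $2c_2$ with probability at least $1/3$. At least $m_0/4$ blocks have this property, except with probability $e^{-cm_0}$.

Take a Frobenius net of the isometries with radius $c_2/\sqrt{8C_2}$ and size $e^{Cd}$. For large $C_3$, the last statement holds at all net points with probability $1-o(1)$. If $V'$ is within the net radius of $V$, then by (i) at most $m_0/8$ blocks have $\|G_a(V-V')\|>c_2$. This proves (ii). ∎

**Lemma 7 (Phase Step).** *Let $y=|Wz|^2+\nu$ with $\|\nu\|_2\le\eta$, and let $\epsilon'\in(0,1)$. After $O(\log(d/(\epsilon'\delta)))$ power iterations, with probability at least $1-\delta/2$,*
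$$\mathrm{dist}(\hat z,z)\le C\min\{\bar\eta/\|z\|_2,\sqrt{\bar\eta}\}+\epsilon'\|z\|_2.$$
*Here $\hat z=0$ if $\theta\le0$.*

*Proof.* Put $w_a=G_az$ and write $\hat X_a=w_aw_a^*+E_a$. Then $\sum_a\|E_a\|^2\le Cm_0\bar\eta^2$, and so $|\theta-\|z\|_G^2|\le C\bar\eta$. By Lemma 6, the norms $\|\cdot\|_G$ and $\|\cdot\|_2$ agree up to constant factors.

Let $c_4$ be a small constant. If $\bar\eta\ge c_4\|z\|_2^2$, then both $z$ and $\hat z$ have norm at most $C\sqrt{\bar\eta}$, and the claim follows. Otherwise rescale so that $\|z\|_2=1$ and $\bar\eta<c_4$. Then $c\le\theta\le2C_2$.

By the Davis–Kahan theorem, the sine of the angle between $w_a$ and a top eigenvector of $\hat X_a$ is at most $2\|E_a\|/\|w_a\|_2^2$. Hence
$$|o_a^*w_a|\le\min\{\|w_a\|_2,\ 2\|E_a\|/\|w_a\|_2\}\le\sqrt{2\|E_a\|}.$$
For $a\in\Omega$ we have $\|w_a\|_2^2+\|E_a\|\ge c$. Whichever of the two terms is at least $c/2$, the last display gives $|o_a^*w_a|\le C\|E_a\|$. Therefore
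$$z^*Qz\le C\bar\eta^2.\tag{6}$$

Next let $z'$ be a unit vector orthogonal to $z$. Apply Lemma 6(ii) to their span. At least $m_0/8$ blocks have $\|w_a\|_2\ge c_2$, with $G_az'$ at distance at least $c_2$ from the line $\mathbb Fw_a$. By Markov's inequality, at least $m_0/16$ of them also have $\|G_az'\|_2^2\le32C_2$ and $\|E_a\|\le C\bar\eta$.

For small $c_4$, each such block has $\lambda_{\max}(\hat X_a)\ge c_2^2/2$, and so belongs to $\Omega$. The angle bound also gives $|o_a^*G_az'|\ge c_2-C\bar\eta\ge c_2/2$. Thus $z'^*Qz'\ge c_2^2/64$.

It follows that the second smallest eigenvalue of $Q$ is at least $c_2^2/64$. By (6), the smallest is at most half this value, and its unit eigenvector is within $C\bar\eta$ of $z$ up to phase. Since $0\preceq Q\preceq C_2I$, power iteration converges to that eigenvector at a constant geometric rate. With probability at least $1-\delta/2$, the normalized starting vector has overlap at least $c\delta/\sqrt d$ with it. We then obtain $\mathrm{dist}(v,z)\le C\bar\eta+c\epsilon'$, with $c$ as small as we wish.

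Finally, both $\sqrt\theta$ and $\|v\|_G$ are within $C(\bar\eta+c\epsilon')$ of $\|z\|_G$. The rescaling in Step 3 therefore gives the claim. ∎

*Proof of Theorem 1.* We have $m=O(d)$. The columns of $A$ have norm at most $\|W\|\le C\sqrt m$.

Put $z=\Psi x$, so that $\|z\|_2\le\sqrt n\,\|x\|_2$. Apply Lemma 7 with $\epsilon'=c\epsilon/\sqrt{n\ell}$. Then $\hat z=\Psi(\alpha x)+e$ for some $|\alpha|=1$, with $\|e\|_2$ bounded as in that lemma. Theorem 2, applied to $\alpha x$, gives
$$\mathrm{dist}(\hat x,x)\le C\frac{\sigma_t(x)}{\sqrt t}+CY+\epsilon\|x\|_2,\qquad Y=\min\Big\{\frac{\sqrt\ell\,\bar\eta}{\|z\|_2},\sqrt{\ell\bar\eta}\Big\}.$$

It remains to replace $\|z\|_2$ by $\|x\|_2$. The deterministic decoder returns $0$ on input $0$. So (2) with $e=-z$ shows that
$$\|x\|_2\le C\sigma_t(x)/\sqrt t+C\sqrt\ell\,\|z\|_2.$$
If the second term is the larger, then $Y\le C\ell\bar\eta/\|x\|_2$. Otherwise $\|x\|_2\le C\sig_t(x)/\sqrt t$, and
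$$Y\le\sqrt{\ell\bar\eta}\le\|x\|_2+\ell\bar\eta/\|x\|_2.$$
In both cases also $Y\le\sqrt{\ell\bar\eta}$, and the stated bound follows. ∎

## Conclusions

One matrix with $\tilde O(t)$ rows allows every approximately $t$-sparse signal to be recovered in time $\tilde O(t)$ under arbitrary bounded noise, with or without phases.

Three gaps remain. The number of rows exceeds the optimal order $t\log(n/t)$ by logarithmic factors. The noise term carries a factor $\log\log t$. The nearly linear running time uses random choices in the decoder, and our deterministic bound for linear measurements is $\tilde O(t^{3/2})$.
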